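\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{assump}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cI}{\mathcal I}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cX}{\mathcal X}
\newcommand{\ps}{\psi^\star}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm d}
\newcommand{\SD}{\Sigma_{\mathrm D}}
\newcommand{\SM}{\Sigma_{\mathrm M}}
\DeclareMathOperator{\Proj}{Proj}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diam}{diam}

\title{Optimality of Contrastive Divergence under Data Reuse}
\author{Claude}
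\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We analyze contrastive divergence (CD) when the same $n$ observations are used for $T$ epochs. For exponential families, Glaser, Huang and Gretton bounded the asymptotic variance of one-pass CD by four times the Cram\'er--Rao bound. For many passes they obtained the rate $\sqrt{\log n/n}$, with large batches and additional regularity and tail conditions on the sampler. We remove the logarithm, for every batch size. If the parameter handed to the sampler is rounded to a grid, we also remove all the additional conditions. With neither rounding nor regularity, we show that CD can be inconsistent. We then determine the covariance of the averaged iterate, with a finite-sample error bound. Under random reshuffling it tends to $1+1/T$ times the Cram\'er--Rao bound as the chain length grows, however slowly. Thus the exact factor for one pass is two, and the bound is attained as $T\to\infty$.
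\end{abstract}

\section{Introduction}

In a regular parametric model, maximum likelihood converges at the rate $n^{-1/2}$, and its asymptotic covariance is the inverse Fisher information $\cI^{-1}$. This rate and this matrix, the Cram\'er--Rao bound, are the benchmarks for any other estimator \cite{vdv}. Other estimators are needed for \emph{unnormalized} models, where the likelihood gradient involves an expectation that cannot be computed.

Contrastive divergence \cite{hinton} estimates that expectation by running $m$ steps of a Markov chain from each data point. Jiang et al.~\cite{jiang} proved that full-batch CD is consistent in exponential families, at a rate of essentially $n^{-1/3}$, once $m$ exceeds a constant. Glaser, Huang and Gretton \cite{ghg} came close to both benchmarks. For \emph{online} CD, which sees each observation once, they proved the rate $n^{-1/2}$. With averaging and $m\gtrsim\log n$, they bounded the rescaled mean squared error asymptotically by $4\tr\cI^{-1}$ \cite[Theorem 3.3]{ghg}. For \emph{offline} CD, which reuses the data in batches of size $B$, they bounded the limiting error by a multiple of
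\begin{equation}\label{eq:old}
\sqrt{\log n/n}+1/\sqrt B
\end{equation}
\cite[Theorem 4.2 and Appendix B]{ghg}. This second result needs a sampler that is Lipschitz in the parameter and has bounded noise, both uniformly in the starting point. It also assumes subexponential tails. It does not give consistency for a fixed batch size, and it does not identify the variance.

\paragraph{Contributions}
We close these gaps, for batches drawn either with replacement or by random reshuffling.

First, we replace \eqref{eq:old} by $\sqrt{1/n+\eta/B}$, where $\eta$ is the current step size (Theorem \ref{thm:rate}). Offline CD therefore reaches the parametric rate, even with $B=1$ if the steps decrease. For the algorithm of \cite{ghg}, this holds under weaker assumptions than theirs. If the parameter is rounded before it is passed to the sampler, it holds under their \emph{online} assumptions alone. The kernel may then depend on the parameter in any measurable way.

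Second, we find the covariance of the averaged iterate for every number of epochs (Theorem \ref{thm:avg}). As $m\to\infty$ at any speed, the rescaled covariance of rounded CD approaches
\[
\Big(1+\frac1T\Big)\cI^{-1}\quad\text{with reshuffling},\qquad
\Big(1+\frac{2-B/n}{T}\Big)\cI^{-1}\quad\text{with replacement}.
\]
A single reshuffled pass needs no rounding, so the exact factor for online CD is $2$. The Cram\'er--Rao bound itself is attained as soon as $m$ and $T$ both diverge. The number of kernel steps per observation can thus grow arbitrarily slowly, whereas the factor $4$ was obtained with order $\log n$ steps.

Third, we show that rounding and regularity cannot both be dropped (Theorem \ref{thm:lower}). Plain offline CD can be inconsistent for every fixed $m$, even with a bounded statistic and uniformly ergodic kernels.

The upper bounds also apply to unnormalized models that are not exponential families, provided that a drift condition holds.

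\section{Contrastive Divergence in Unnormalized Models}\label{sec:cd}

\paragraph{Unnormalized models}
Let $p_\psi(\dd x)\propto e^{-E_\psi(x)}\nu(\dd x)$, $\psi\in\Psi\subset\R^d$, be distributions on a Borel subset $\cX$ of a Euclidean space. Put $\phi_\psi=-\nabla_\psi E_\psi$ and $\bar\phi(\psi)=\int\phi_\psi\,\dd p_\psi$. In an exponential family, $E_\psi=-\psi^\top\phi$ and $\phi_\psi=\phi$ is the sufficient statistic.

The data $X_1,\dots,X_n$ are i.i.d.\ from $p_\star=p_{\ps}$. A subscript $\star$ always stands for $\ps$. We write $Pf=\int f\,\dd p_\star$ and $|f|_q=(P\|f\|^q)^{1/q}$, and for a random vector $\|Z\|_r=(\E\|Z\|^r)^{1/r}$. The population gradient of the negative log-likelihood is
\[
h_\infty(\psi)=\bar\phi(\psi)-P\phi_\psi .
\]

\paragraph{The algorithm}
Let $k_\psi$ be Markov kernels, jointly measurable in $\psi$ and the starting point, such that $k_\psi$ leaves $p_\psi$ invariant. Let $n=NB$ with $N$ an integer. We run $T$ epochs of $N$ updates, so $K=TN$ updates in all. The batches $S_1,\dots,S_K\subset\{1,\dots,n\}$ have size $B$ and are drawn independently of the data, in one of two ways:
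\begin{itemize}
\item \emph{with replacement}: they are independent uniform subsets;
\item \emph{by reshuffling}: each epoch is an independent uniform ordered partition.
\end{itemize}
Fix $\psi_0\in\Psi$ and step sizes $\eta_t>0$. Update $t$ chooses a sampler parameter $\theta_t$, draws $Y_{t,i}\sim k^m_{\theta_t}(X_i,\cdot)$ independently for $i\in S_t$, and sets
\begin{equation}\label{eq:alg}
G_t=\frac1B\sum_{i\in S_t}\big(\phi_{\theta_t}(Y_{t,i})-\phi_{\theta_t}(X_i)\big),
\qquad \psi_t=\Proj_\Psi(\psi_{t-1}-\eta_tG_t).
\end{equation}
The sign is chosen so that $G_t$ estimates $h_\infty(\theta_t)$. \emph{Plain CD} takes $\theta_t=\psi_{t-1}$. \emph{Rounded CD} takes
\begin{equation}\label{eq:round}
\theta_t=Q_{\eps_t}(\psi_{t-1}),\qquad \eps_t=\Big(\frac1n+\frac{\eta_t}{B}\Big)^{1/2},
\end{equation}
where $Q_\eps$ rounds to the nearest point of $\eps\mathbb Z^d$ and then projects onto $\Psi$. The iterate $\psi_t$ itself is never rounded. We use the notation $\eps_t$ for both algorithms.

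\section{Non-asymptotic analysis of multi-epoch CD}

\subsection{Preliminaries and Assumptions}

For $Y\sim k^m_\psi(x,\cdot)$, define
\[
g_\psi(x)=\E\,\phi_\psi(Y)-\phi_\psi(x),\qquad
V_\psi(x)=\Cov\phi_\psi(Y),\qquad
\omega_\psi(x)=\E\,\phi_\psi(Y)-\bar\phi(\psi).
\]
The mean CD gradient is $h(\psi)=Pg_\psi$, and $h(\ps)=0$ by invariance. Mixing is measured by
\[
\rho_m=\sup_{\psi\in\Psi}\Big(\int\|\omega_\psi\|^2\,\dd p_\psi\Big)^{1/2}.
\]
Let $\ell_\psi=\dd p_\psi/\dd p_\star$ be the likelihood ratio, $\dot\ell=\phi_\star-P\phi_\star$ the score, and $\cI=P\dot\ell\dot\ell^\top$.

\begin{assump}\label{a:model}
$\Psi$ is convex and compact with $\ps$ in its interior, $\cI$ is invertible, and $\sup_\psi\int\|\phi_\psi\|^q\dd p_\psi<\infty$ for every $q\ge1$. As $\psi\to\ps$,
\[
|\ell_\psi-1|_4+|\phi_\psi-\phi_\star|_2=O(\|\psi-\ps\|),\qquad
|\ell_\psi-1-(\psi-\ps)^\top\dot\ell|_2=O(\|\psi-\ps\|^2).
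\]
\end{assump}

\begin{assump}\label{a:chi}
$\int(\dd p_\star/\dd p_\psi-1)^2\,\dd p_\psi\le C_\chi^2\|\psi-\ps\|^2$ for all $\psi\in\Psi$.
\end{assump}

\begin{assump}\label{a:drift}
There are $0<\lambda\le\Lambda$ such that, for all $\psi\in\Psi$,
\[
\langle h(\psi),\psi-\ps\rangle\ge\lambda\|\psi-\ps\|^2,\qquad \|h(\psi)\|\le\Lambda\|\psi-\ps\|.
\]
\end{assump}

These assumptions follow from the hypotheses for online CD in \cite[Theorem 3.2]{ghg}. There, $\Psi$ is a compact convex set of natural parameters of a regular minimal exponential family. The statistic $\phi$ then has an exponential moment uniformly over $\Psi$, and Taylor's formula for $\ell_\psi$ gives Assumption \ref{a:model}. Assumption \ref{a:chi} is the same as theirs.

For Assumption \ref{a:drift}, note that $h=h_\infty+P\omega_\psi$ and $\int\omega_\psi\dd p_\psi=0$. As in \cite{jiang,ghg}, Cauchy--Schwarz gives $\|P\omega_\psi\|\le C_\chi\rho_m\|\psi-\ps\|$. Suppose that $h_\infty$ satisfies the inequalities of Assumption \ref{a:drift} with constants $\mu\le L$, as it always does in the exponential families just described. If $C_\chi\rho_m<\mu$, then Assumption \ref{a:drift} holds with
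\begin{equation}\label{eq:lam}
\lambda=\mu-C_\chi\rho_m,\qquad\Lambda=2L.
\end{equation}
In the notation of \cite{ghg}, $\rho_m\le\sigma\alpha^m$, so $\lambda\ge\tilde\mu_m$. (Their restricted spectral gap is written for one step and applied for $m$ steps. We read it in the $m$-step form used in their proofs, which follows from the uniform gap of \cite{jiang}.)

Our results hold in each of three regimes. Throughout, $r\ge2$ is an even integer.
\begin{itemize}
\item[(R)] Rounded CD, with no further assumption.
\item[(O)] Plain CD for one reshuffled epoch, with no further assumption. For $B=1$ this is online CD.
\item[(L$_r$)] Plain CD, where for some function $H$ with all moments finite under $p_\star$, all $x,\psi,\psi'$, and $Y\sim k^m_\psi(x,\cdot)$,
\[
\|g_\psi(x)-g_{\psi'}(x)\|\le H(x)\|\psi-\psi'\|,\qquad \|\phi_\psi(Y)-\E\,\phi_\psi(Y)\|_r\le H(x).
\]
\end{itemize}
Assumptions 4 and 5 of \cite{ghg} imply (L$_2$) with constant $H$. We do not use their Assumptions 6 and 7.

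The letter $c$ and the symbol $O(\cdot)$ hide constants that may change from line to line. They depend only on the model (including $\Psi$ and $\ps$), on $\lambda,\Lambda,r$, and in regime (L$_r$) on $H$. They do not depend on $n,B,T$, and they depend on $m$ and the kernels only through the quantities just listed.

\subsection{Results}

\subsubsection{Parametric convergence for every batch size}

When data are reused, the sampler parameter depends on the points to which it is applied. A union bound over $\Psi$ handles this at the cost of $\sqrt{\log n}$. However, a parameter within $O(\eps)$ of $\ps$ on a grid of mesh $\eps$ has only boundedly many possible values. The next lemma is a moment form of this observation.

\begin{lemma}\label{lem:select}
Let $q=4d+2r$ and $\Gamma=Q_\eps(\Psi)$. Let $(Z_\psi)_{\psi\in\Gamma}$ be random vectors with $\|Z_\psi\|_q\le M$. For every $\Gamma$-valued random variable $\theta$, whatever its dependence on them,
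\[
\|Z_\theta\|_r\le cM\big(1+\|\theta-\ps\|_r/\eps\big)^{1/4}.
\]
\end{lemma}

The cost of dependence grows sublinearly in the current error, so the drift can absorb it. This yields a closed recursion. Let $s_t$ be the number of indices available for batch $t$. It equals $n$ with replacement, and it runs through $NB,\dots,2B,B$ in each reshuffled epoch.

\begin{lemma}\label{lem:rec}
Let Assumptions \ref{a:model}--\ref{a:drift} hold in regime (R), (O) or (L$_r$), and put $u_t=\|\psi_t-\ps\|_r$ and $\tau_t=(s_t\eps_t^2)^{-2/3}$. If $\eta_t\le\lambda/\Lambda^2$, then
\[
u_t^2\le\Big((1-\lambda\eta_t/4)\,u_{t-1}+c\,\eta_t\eps_t(1+\tau_t)\Big)^2+c\,\eta_t\eps_t^2 .
\]
\end{lemma}

The term $\tau_t$ can be large at the end of a reshuffled epoch, but its average over $1/\eta_t$ updates is bounded. Unrolling the recursion gives our first theorem.

\begin{theorem}[Parametric rate]\label{thm:rate}
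Let Assumptions \ref{a:model}--\ref{a:drift} hold in regime (R), (O) or (L$_r$). Let $0\le j<t$, and suppose that $\eta_t\le\eta_l\le\min(2\eta_t,\lambda/\Lambda^2)$ for $j<l\le t$. Then
\[
\|\psi_t-\ps\|_r\le\exp\Big(-\frac\lambda4\sum_{l=j+1}^t\eta_l\Big)\|\psi_j-\ps\|_r+c\sqrt{\frac1n+\frac{\eta_t}B}.
\]
In particular, if the step size in epoch $i$ is $Ci^{-\beta}$, with $C\le\lambda/\Lambda^2$ and $0\le\beta<1$, then
\begin{equation}\label{eq:rate}
\|\psi_K-\ps\|_r\le\diam(\Psi)\,e^{-\lambda CNT^{1-\beta}/8}+c\sqrt{\frac1n+\frac{C}{BT^\beta}}.
\end{equation}
\end{theorem}

These three results are proved in Appendix \ref{app:rate}. By \eqref{eq:lam}, the step size condition $\tilde\mu_m>4CL^2$ of \cite[Theorem 4.2]{ghg} implies ours. Taking $r=2$, $B=n$ and $\beta=0$ therefore removes the logarithm from that theorem, for the same algorithm. For $\beta>0$, the limiting error is $O(n^{-1/2})$ whatever the batch size.

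\subsubsection{Statistical optimality with averaging}

We discard $t_0\le K/2$ updates and average the rest. Write $\av x_t=(K-t_0)^{-1}\sum_{t=t_0+1}^Kx_t$. The estimator is
\[
\bar\theta=\av\theta_t .
\]
For plain CD this is Polyak--Ruppert averaging \cite{pj}. For rounded CD we average the \emph{rounded} parameters, because the gradients are evaluated there. Rounding then has no first-order effect. We use step sizes of the following form, and from now on constants may also depend on $\bar\eta$.
\begin{itemize}
\item[(S)] $\eta_{t_0+1}=\bar\eta\le\lambda/\Lambda^2$, and $0\le1/\eta_{t+1}-1/\eta_t\le\lambda/8$ for $t>t_0$. If $B>1$, the first $t_0$ step sizes equal $\bar\eta$, and $t_0\ge2\log B/(\lambda\bar\eta)$.
\end{itemize}
Call $(a,b)\in[0,\infty)\times[1,\infty)$ a \emph{modulus} if
\[
|g_\psi-g_\star|_2\le a+b\|\psi-\ps\|\qquad\text{for all }\psi\in\Psi.
\]
This is not a further assumption: $(3\rho_m,c)$ is always a modulus, by Lemma \ref{lem:taylor}. Define
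\[
A=-Pg_\star\dot\ell^\top,\qquad\SD=Pg_\star g_\star^\top,\qquad\SM=PV_\star .
\]
The last two matrices measure the noise due to the data and to the Markov chain. Let $\vartheta=0$ for reshuffling and $\vartheta=1-B/n$ for sampling with replacement.

\begin{theorem}[Covariance of averaged CD]\label{thm:avg}
Let Assumptions \ref{a:model}--\ref{a:drift} and (S) hold in regime (R), (O) or (L$_6$). In the last case suppose also that $\|V_\psi(x)-V_{\psi'}(x)\|\le H(x)\|\psi-\psi'\|$. There is a constant $a_0>0$ such that, for any modulus $(a,b)$ with $a\le a_0$, the matrix $A$ is invertible and
\[
\big\|\,n\,\E(\bar\theta-\ps)(\bar\theta-\ps)^\top-\Sigma\,\big\|\le c(\cE+\cE^2),
\qquad
\Sigma=A^{-1}\Big(\SD+\frac{\SM+\vartheta\SD}{T}\Big)A^{-\top},
\]
where
\[
\cE=\frac1{\sqrt{K\eta_K}}+a\sqrt n\av\eps_t+b\big(\sqrt n\av\eps_t^2+n^{-1/6}\big)+\frac{t_0}K .
\]
\end{theorem}

The proof is in Appendix \ref{app:avg}. To interpret $\Sigma$, let $\Sigma_\perp$ be the covariance of $g_\star+A\cI^{-1}\dot\ell$, the residual of $g_\star$ after linear regression on the score. Then $\SD=A\cI^{-1}A^\top+\Sigma_\perp$, so
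\[
\Sigma=\cI^{-1}+A^{-1}\Sigma_\perp A^{-\top}+\frac1T\,A^{-1}(\SM+\vartheta\SD)A^{-\top}.
\]
The second term is the cost of short chains. Since $g_\star=\omega_\star-\dot\ell$, we have $\tr\Sigma_\perp\le\rho_m^2$. The third term is the cost of stopping after $T$ epochs.

\begin{corollary}\label{cor:eff}
Under the hypotheses of Theorem \ref{thm:avg}, let $n\to\infty$ with $\lambda,\Lambda,\bar\eta$ fixed. Let $B$ and $T$ depend on $n$ in any way such that $K/\log(2B)\to\infty$. Take
\[
t_0=\Big\lceil\frac{2\log B}{\lambda\bar\eta}\Big\rceil,\qquad
\frac1{\eta_t}=\frac1{\bar\eta}+\frac{(t-t_0-1)_+}{\gamma},\qquad\gamma=\gamma_n\to\infty .
\]
\begin{enumerate}
\item[(i)] Let $m$ be fixed, and let $\psi\mapsto g_\psi$ be continuous at $\ps$ in $p_\star$-probability. If $\gamma_n$ grows slowly enough, then $n\E(\bar\theta-\ps)(\bar\theta-\ps)^\top-\Sigma\to0$.
\item[(ii)] In regime (R) or (O), let $m=m_n$, and suppose that $\gamma\rho_m^2\to0$ and $\gamma\log n/\sqrt n\to0$. Then, with no continuity assumption,
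\[
n\,\E(\bar\theta-\ps)(\bar\theta-\ps)^\top-\Big(1+\frac{1+\vartheta}T\Big)\cI^{-1}\to0 .
\]
\item[(iii)] If in (ii) also $T\to\infty$, then
\[
\Big\|\sqrt n(\bar\theta-\ps)-\frac1{\sqrt n}\sum_{i=1}^n\cI^{-1}\dot\ell(X_i)\Big\|_2\to0 .
\]
In particular $\sqrt n(\bar\theta-\ps)\Rightarrow\mathcal N(0,\cI^{-1})$ and $n\E\|\bar\theta-\ps\|^2\to\tr\cI^{-1}$.
\end{enumerate}
\end{corollary}

A sequence $\gamma_n$ as in (ii) exists whenever $\rho_{m_n}\to0$, so neither geometric mixing nor $m\gtrsim\log n$ is required. Part (iii) says that CD has the same first-order expansion as maximum likelihood.

Theorem \ref{thm:avg} also covers the estimator of \cite[Theorem 3.3]{ghg} itself. In regime (O) with $B=1$ and $\eta_t=Ct^{-\beta}$, $\frac12<\beta<1$, condition (S) holds with a constant $t_0$. The modulus $(3\rho_m,c)$ gives
\[
\cE=O\big(n^{-(1-\beta)/2}+\rho_mn^{(1-\beta)/2}+n^{1/2-\beta}+n^{-1/6}\big),
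\]
with a constant depending also on $C$ and $\beta$. Their average $\bar\psi_n$ differs from $\bar\theta$ by $O(1/n)$. Hence $n\E\|\bar\psi_n-\ps\|^2\to2\tr\cI^{-1}$ whenever $\rho_mn^{(1-\beta)/2}\to0$. This holds if $m$ exceeds their threshold $(1-\beta)\log n/(2|\log\alpha|)$ by a diverging amount.

\section{Inconsistency of offline CD without rounding or regularity}

One might hope that rounding is only a proof device, and that plain CD behaves equally well under Assumptions \ref{a:model}--\ref{a:drift}. It does not. An unrounded iterate can record the data, and an irregular kernel can read the record.

\begin{theorem}\label{thm:lower}
There are a regular minimal exponential family on a compact set $\cX\subset[0,1]$, with $\phi(x)=x$, $\Psi=[-1,1]$ and $\ps=0$, and a constant $c_0>0$, with the following property. For each $\alpha\in(0,1]$ there are invariant kernels such that
\begin{enumerate}
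\item[(i)] $k_\psi(x,\cdot)\ge(1-\alpha)p_\psi$ for all $x$ and $\psi$;
\item[(ii)] for each $\psi$, $k_\psi(x,\cdot)=p_\psi$ for $p_\psi$-almost every $x$;
\item[(iii)] for all $n,m\ge1$, plain full-batch CD started at $\psi_0=0$, with rational step sizes $\eta_t\le\frac12$ such that $\sum_t\eta_t=\infty$, satisfies
\[
\limsup_{t\to\infty}\E|\psi_t-\ps|\ge c_0\,\alpha^m .
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:lower}. By (ii), the spectral gap is $1$ and $\rho_m=0$. Since $\phi$ is bounded, all seven assumptions of \cite{ghg} hold except the Lipschitz condition. The lower bound does not decrease with $n$.

For $\alpha<1$ the kernels are uniformly ergodic, and a limiting error of $O(n^{-1/2})$ forces $m\ge\log n/(2|\log\alpha|)-O(1)$. The logarithmic chain length in the mixing argument of \cite[Section 4.3]{ghg} is thus necessary for plain CD. With the same kernels, rounded CD has error $O(n^{-1/2})$ already for $m=1$.

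\section{Related Work}

The closest works are \cite{jiang} and \cite{ghg}. We take from them the setting and the bound on the bias of the mean CD gradient. Our averaging proof starts from the decomposition of Polyak and Juditsky \cite{pj}, in the non-asymptotic form of \cite{mb}, and controls projections by higher moments as in \cite{ghg}.

Rounding a $\sqrt n$-consistent estimator to avoid uniformity conditions is Le Cam's discretization device for one-step estimators \cite[Section 5.7]{vdv}. Here it is applied inside a recursion of unbounded length, where the accuracy that justifies it has to be proved at the same time. Lemma \ref{lem:select} is in the spirit of information bounds on selection bias \cite{rz}. Evaluating gradients at a quantized copy of an unquantized iterate is familiar from network training \cite{bc}. Treating reshuffling through a uniform bound on the unused observations is an idea of Shamir \cite{shamir}.

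The form of our variance factors also has precedents. A factor $1+1/T$ arises from $T$ simulations per observation in the method of simulated moments \cite{mcfadden}, and Monte Carlo maximum likelihood approximates the maximum likelihood estimator given enough simulation \cite{gt}. For smooth losses with exact per-observation gradients, the variance of averaged SGD after finitely many passes with independent batches is computed in \cite{negrea,xia}. Those results do not cover biased gradients from a sampler that may be discontinuous in the parameter. Finally, storing the sample in the iterate is the mechanism behind overfitting examples for multi-pass SGD in high-dimensional convex optimization \cite{koren,vkl}. Theorem \ref{thm:lower} uses that idea with one parameter and invariant kernels.

\section{Discussion}

Reusing data costs CD nothing in rate, provided that the sampler is Lipschitz or its parameter is rounded. It also reduces the simulation variance by a factor equal to the number of epochs, which leads to full efficiency.

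Three limitations remain. The model is assumed to be well specified. We have not tracked how the constants $c$ depend on the dimension. And we assume a drift condition on all of $\Psi$. For exponential families it holds once $C_\chi\rho_m<\mu$, but for general energies it is a real restriction, which may confine $\Psi$ to a neighborhood of $\ps$.

\begin{thebibliography}{99}\small
\bibitem{vdv} A. W. van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.
\bibitem{hinton} G. E. Hinton. Training products of experts by minimizing contrastive divergence. \emph{Neural Computation} 14, 2002.
\bibitem{jiang} B. Jiang, T.-Y. Wu, Y. Jin and W. H. Wong. Convergence of contrastive divergence algorithm in exponential family. \emph{Annals of Statistics} 46, 2018.
\bibitem{ghg} P. Glaser, K. H. Huang and A. Gretton. Near-optimality of contrastive divergence algorithms. \emph{NeurIPS}, 2024. Numbering follows arXiv:2510.13438.
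\bibitem{pj} B. T. Polyak and A. B. Juditsky. Acceleration of stochastic approximation by averaging. \emph{SIAM Journal on Control and Optimization} 30, 1992.
\bibitem{mb} E. Moulines and F. Bach. Non-asymptotic analysis of stochastic approximation algorithms for machine learning. \emph{NeurIPS}, 2011.
\bibitem{rz} D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. \emph{AISTATS}, 2016.
\bibitem{bc} M. Courbariaux, Y. Bengio and J.-P. David. BinaryConnect: training deep neural networks with binary weights during propagations. \emph{NeurIPS}, 2015.
\bibitem{shamir} O. Shamir. Without-replacement sampling for stochastic gradient methods. \emph{NeurIPS}, 2016. arXiv:1603.00570.
\bibitem{mcfadden} D. McFadden. A method of simulated moments for estimation of discrete response models without numerical integration. \emph{Econometrica} 57, 1989.
\bibitem{gt} C. J. Geyer and E. A. Thompson. Constrained Monte Carlo maximum likelihood for dependent data. \emph{Journal of the Royal Statistical Society B} 54, 1992.
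\bibitem{negrea} J. Negrea, J. Yang, H. Feng, D. M. Roy and J. H. Huggins. Tuning stochastic gradient algorithms for statistical inference via large-sample asymptotics. arXiv:2207.12395.
\bibitem{xia} X. Xia, L. Zhang and Z. Cai. Statistical inference for differentially private stochastic gradient descent. arXiv:2507.20560.
\bibitem{koren} T. Koren, R. Livni, Y. Mansour and U. Sherman. Benign underfitting of stochastic gradient descent. arXiv:2202.13361.
\bibitem{vkl} S. Vansover-Hager, T. Koren and R. Livni. Rapid overfitting of multi-pass stochastic gradient descent in stochastic convex optimization. arXiv:2505.08306.
\bibitem{rosenthal} H. P. Rosenthal. On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. \emph{Israel Journal of Mathematics} 8, 1970.
\bibitem{ry} D. Revuz and M. Yor. \emph{Continuous Martingales and Brownian Motion}, 3rd edition. Springer, 1999.
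\bibitem{rx} \'E. Ricard and Q. Xu. A noncommutative martingale convexity inequality. \emph{Annals of Probability} 44, 2016.
\bibitem{myc} J. Mycielski. Independent sets in topological algebras. \emph{Fundamenta Mathematicae} 55, 1964.
\end{thebibliography}

\appendix

\section{Notations}

Put $\Delta_t=\psi_t-\ps$, $\tilde g_\psi=g_\psi-g_\star$ and $q=4d+2r$. For an index set $R$, let $P_Rf=|R|^{-1}\sum_{i\in R}f(X_i)$. For random $\theta$, the expression $Pf_\theta$ is the function $\psi\mapsto Pf_\psi$ evaluated at $\theta$. Since projection is nonexpansive, $\|\theta_t-\psi_{t-1}\|\le\sqrt d\,\eps_t$ in every regime.

The \emph{pool} $R_t$ is $\{1,\dots,n\}$ when sampling with replacement. Under reshuffling it is the set of indices not used in the current epoch before update $t$. Thus $|R_t|=s_t$. The sets $R_t$ and $S_t$ have deterministic sizes and are independent of the data, so each of them indexes an i.i.d.\ sample from $p_\star$.

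In regimes (R) and (L$_r$), let $\cF_t$ be generated by all the data and by the batches and samples $Y$ of the first $t$ updates. Given $\cF_{t-1}$, the batch $S_t$ is a uniform subset of $R_t$. In regime (O), let $\cF_t$ instead be generated by all the batches and by the data and samples used in the first $t$ updates. The next batch is then fresh, and \emph{in this regime we interpret $P_{R_t}$ as $P$}. In all regimes,
\begin{equation}\label{eq:cond}
\begin{gathered}
\E[P_{S_t}f_{\theta_t}\mid\cF_{t-1}]=P_{R_t}f_{\theta_t},\\
\E\big[\|(P_{S_t}-P_{R_t})f_{\theta_t}\|^2\mid\cF_{t-1}\big]\le B^{-1}P_{R_t}\|f_{\theta_t}\|^2 .
\end{gathered}
\end{equation}
Finally, let $\cG_t\supset\cF_{t-1}$ be generated by all data, all batches, and the samples drawn before update $t$. The simulation noise $\zeta_t=G_t-P_{S_t}g_{\theta_t}$ satisfies
\begin{equation}\label{eq:zeta}
\E[\zeta_t\mid\cG_t]=0,\qquad\E[\zeta_t\zeta_t^\top\mid\cG_t]=B^{-1}P_{S_t}V_{\theta_t}.
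\end{equation}
For each $\psi$, the functions $g_\psi$ and $V_\psi$ are defined outside a $p_\star$-null set. In (R) and (O) these sets are almost surely avoided, because $\theta_t$ takes finitely many values or is independent of the current observations. In (L$_r$) they are empty.

\section{Auxiliary Tools}

We use two classical inequalities, both applied coordinatewise. Rosenthal's inequality \cite{rosenthal} implies that, for i.i.d.\ vectors $W_i$ and $q\ge4$,
\begin{equation}\label{eq:ros}
\Big\|\frac1s\sum_{i=1}^s(W_i-\E W_i)\Big\|_q\le c\big(\|W_1\|_2\,s^{-1/2}+\|W_1\|_q\,s^{-3/4}\big).
\end{equation}
Kolmogorov's criterion \cite[Theorem I.2.1 and its proof]{ry} gives the following. If $Z$ is a continuous process on a cube in $\R^d$, $q>2d$, and $\|Z_\psi-Z_{\psi'}\|_q\le M\|\psi-\psi'\|$, then
\begin{equation}\label{eq:kol}
\Big\|\sup_{\psi\ne\psi'}\frac{\|Z_\psi-Z_{\psi'}\|}{\|\psi-\psi'\|^{1/2}}\Big\|_q\le cM .
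\end{equation}
The next inequality is also known (see \cite{rx}). We include a proof of the vector form that we need.

\begin{lemma}\label{lem:smooth}
If $Z,\xi\in L^r$ and $\E[\xi\mid Z]=0$, then $\|Z+\xi\|_r^2\le\|Z\|_r^2+(r-1)\|\xi\|_r^2$.
\end{lemma}
\begin{proof}
For $\delta>0$ let $F(x)=\delta+\E\|Z+x\xi\|^r$, a positive polynomial. Then $F'(0)=0$, and H\"older's inequality gives
\[
F''(x)\le r(r-1)\E\big[\|Z+x\xi\|^{r-2}\|\xi\|^2\big]\le r(r-1)F(x)^{1-2/r}\|\xi\|_r^2 .
\]
Hence $(F^{2/r})''\le\frac2rF^{2/r-1}F''\le2(r-1)\|\xi\|_r^2$. Integrate twice on $[0,1]$ and let $\delta\to0$.
\end{proof}

\begin{lemma}\label{lem:mom}
Under Assumptions \ref{a:model} and \ref{a:chi}, let $X\sim p_\star$ and $Y\sim k^m_\psi(X,\cdot)$. Every moment of $\phi_\psi(X)$, $\phi_\psi(Y)$, $g_\psi(X)$, $\omega_\psi(X)$ and $V_\psi(X)$ is bounded uniformly in $\psi$, $m$ and the kernels.
\end{lemma}
\begin{proof}
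For $f\ge0$, Cauchy--Schwarz and Assumption \ref{a:chi} give $Pf\le c(\int f^2\dd p_\psi)^{1/2}$. Take $f=k^m_\psi\|\phi_\psi\|^j$ with $m\ge0$ and $j\ge1$. Jensen's inequality and invariance give $\int f^2\dd p_\psi\le\int\|\phi_\psi\|^{2j}\dd p_\psi$, which is bounded. This treats $\phi_\psi(X)$ and $\phi_\psi(Y)$. The other bounds follow by conditional Jensen.
\end{proof}

\begin{lemma}\label{lem:pool}
For $0<\kappa\le\frac34$, the average of $s_t^{-\kappa}$ over any $W$ consecutive updates is at most $8(B\min(W,N))^{-\kappa}$.
\end{lemma}
\begin{proof}
This is clear with replacement. Under reshuffling, if $W\le N$, the numbers $s_t/B$ are distinct positive integers. The sum is then at most $B^{-\kappa}\sum_{l\le W}l^{-\kappa}\le4W(BW)^{-\kappa}$. If $W>N$, cover the updates by at most $2W/N$ windows of length $N$.
\end{proof}

\begin{lemma}\label{lem:taylor}
Under Assumptions \ref{a:model} and \ref{a:chi}, $(3\rho_m,c)$ is a modulus. For any modulus $(a,b)$, any $\psi\in\Psi$ and $v=\psi-\ps$,
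\begin{equation}\label{eq:taylor}
\|h(\psi)-Av\|\le c\|v\|(a+b\|v\|),\qquad\|PV_\psi-\SM\|\le c(a+b\|v\|).
\end{equation}
If also Assumption \ref{a:drift} holds and $a$ is at most a constant $a_0>0$, then $\|A^{-1}\|\le2/\lambda$.
\end{lemma}
\begin{proof}
Outside a fixed neighborhood of $\ps$, the bounds follow from Lemma \ref{lem:mom} and $b\ge1$. We may therefore use the expansions in Assumption \ref{a:model}.

Since $1\le2\ell_\psi+(\ell_\psi-1)^2$,
\[
|\omega_\psi|_2^2\le2\rho_m^2+|\omega_\psi|_4^2\,|\ell_\psi-1|_4^2\le2\rho_m^2+c\|v\|^2 .
\]
Also $\bar\phi(\psi)-\bar\phi(\ps)=P[(\ell_\psi-1)\phi_\psi]+P[\phi_\psi-\phi_\star]=O(\|v\|)$. As $g_\psi=\omega_\psi+\bar\phi(\psi)-\phi_\psi$, we obtain $|\tilde g_\psi|_2\le3\rho_m+c\|v\|$.

Invariance gives $P[\ell_\psi g_\psi]=0$. Hence
\[
h(\psi)-Av=-P\big[(\ell_\psi-1-v^\top\dot\ell)g_\star\big]-P\big[(\ell_\psi-1)\tilde g_\psi\big],
\]
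and Cauchy--Schwarz proves the first bound in \eqref{eq:taylor}. Invariance also gives
\[
P[\ell_\psi V_\psi]=P\Big[\ell_\psi\big(\phi_\psi\phi_\psi^\top-(\phi_\psi+g_\psi)(\phi_\psi+g_\psi)^\top\big)\Big].
\]
By Cauchy--Schwarz and Lemma \ref{lem:mom}, replacing $\ell_\psi$ by $1$ changes each side by $O(\|v\|)$. Replacing $(\phi_\psi,g_\psi)$ by $(\phi_\star,g_\star)$ then changes the right side by $O(a+b\|v\|)$. The resulting right side is $\SM$, by the same identity at $\ps$. This proves the second bound.

Finally, combine the first bound with Assumption \ref{a:drift} and let $v\to0$ along a unit vector $z$. This gives $\langle Az,z\rangle\ge\lambda-ca$, which is at least $\lambda/2$ for $a\le a_0$.
\end{proof}

\section{Proofs for the last iterate}\label{app:rate}

\subsection{Proof of Lemma \ref{lem:select}}

Let $w(\psi)=(1+\|\psi-\ps\|/\eps)^{1/4}$. Each $\psi\in\Gamma$ is the projection of a point of $\eps\mathbb Z^d$ within distance $\sqrt d\,\eps/2$ of it. Distinct elements of $\Gamma$ come from distinct lattice points. Since $q/4\ge d+1$,
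\[
\sum_{\psi\in\Gamma}w(\psi)^{-q}\le c\sum_{z\in\mathbb Z^d}\big(1+\|z-\ps/\eps\|\big)^{-d-1}\le c .
\]
So $\Xi=\big(\sum_{\psi\in\Gamma}\|Z_\psi\|^qw(\psi)^{-q}\big)^{1/q}$ satisfies $\|\Xi\|_q\le cM$. Pointwise, $\|Z_\theta\|\le w(\theta)\Xi$. As $q\ge2r$, H\"older's inequality gives
\[
\|Z_\theta\|_r\le\|w(\theta)\|_{2r}\|\Xi\|_{2r}\le cM\big(1+\|\theta-\ps\|_r/\eps\big)^{1/4}.\qquad\qed
\]

\subsection{Proof of the recursion (Lemma \ref{lem:rec})}

\paragraph{Step 1: the effect of data reuse.}
Put $D_t=(P_{R_t}-P)g_{\theta_t}$ and $w_t=(1+u_{t-1}/\eps_t)^{1/4}$. We claim that
\begin{equation}\label{eq:reuse}
\|D_t\|_r\le cw_ts_t^{-1/2},\qquad\|G_t-h(\theta_t)\|_r\le cw_tB^{-1/2}.
\end{equation}

In regime (O), $D_t=0$. Given $\cF_{t-1}$, $G_t$ is an average of $B$ i.i.d.\ vectors with mean $h(\theta_t)$. Apply \eqref{eq:ros} and Lemma \ref{lem:mom}.

In regime (R), let $\Gamma=Q_{\eps_t}(\Psi)$. We may realize update $t$ by drawing fresh samples from $k^m_\psi(X_i,\cdot)$, $i\in S_t$, for \emph{every} $\psi\in\Gamma$, forming the corresponding gradients $G_t(\psi)$, and setting $G_t=G_t(\theta_t)$. For fixed $\psi$, both $P_{R_t}g_\psi$ and $G_t(\psi)$ are averages of i.i.d.\ vectors with mean $h(\psi)$. By \eqref{eq:ros} and Lemma \ref{lem:mom},
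\[
\|(P_{R_t}-P)g_\psi\|_q\le cs_t^{-1/2},\qquad\|G_t(\psi)-h(\psi)\|_q\le cB^{-1/2}.
\]
Now apply Lemma \ref{lem:select}, using $\|\theta_t-\ps\|_r\le u_{t-1}+\sqrt d\,\eps_t$.

In regime (L$_r$), let $R$ be $R_t$ or $S_t$. Extend $Z_\psi=(P_R-P)g_\psi$ to a cube containing $\Psi$ by composing with $\Proj_\Psi$. By \eqref{eq:ros}, the hypothesis of \eqref{eq:kol} holds with $M=c|R|^{-1/2}$. Therefore
\begin{equation}\label{eq:holder}
\Big\|\sup_{\psi\ne\ps}\frac{\|(P_R-P)\tilde g_\psi\|}{\|\psi-\ps\|^{1/2}}\Big\|_q\le c|R|^{-1/2}.
\end{equation}
Together with \eqref{eq:ros} at $\ps$, this gives $\|\sup_\psi\|Z_\psi\|\|_q\le c|R|^{-1/2}$. It remains to bound $\zeta_t$. This is an average of $B$ vectors that are independent and centered given $\cG_t$, each with $L^r$ norm at most $|H|_r$. Repeated use of Lemma \ref{lem:smooth} gives $\|\zeta_t\|_r\le cB^{-1/2}$. This proves \eqref{eq:reuse}.

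\paragraph{Step 2: contraction.}
We write $h(\theta_t)=M_t(\theta_t-\ps)$ for a suitable $\cF_{t-1}$-measurable matrix. Let $v=\theta_t-\ps$. If $v=0$, take $M_t=\lambda\,\mathrm{Id}$. Otherwise write $h(\theta_t)=\kappa v+y$ with $y\perp v$, and set
\[
M_t=\kappa\,\mathrm{Id}+(yv^\top-vy^\top)/\|v\|^2 .
\]
The second term is skew-symmetric with norm $\|y\|/\|v\|$. By Assumption \ref{a:drift}, $\langle M_tz,z\rangle=\kappa\|z\|^2\ge\lambda\|z\|^2$ for all $z$, and $\|M_t\|\le\|h(\theta_t)\|/\|v\|\le\Lambda$. Hence
\[
\|\mathrm{Id}-\eta_tM_t\|\le(1-2\lambda\eta_t+\Lambda^2\eta_t^2)^{1/2}\le1-\lambda\eta_t/2 .
\]

\paragraph{Step 3: absorbing the dependence.}
Let $\xi_t=G_t-\E[G_t\mid\cF_{t-1}]$, so that $\|\xi_t\|_r\le2\|G_t-h(\theta_t)\|_r$. By \eqref{eq:cond} and \eqref{eq:zeta},
\[
\Delta_{t-1}-\eta_tG_t=\big[(\mathrm{Id}-\eta_tM_t)\Delta_{t-1}-\eta_tM_t(\theta_t-\psi_{t-1})-\eta_tD_t\big]-\eta_t\xi_t ,
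\]
and the bracket is $\cF_{t-1}$-measurable. Projection does not increase the distance to $\ps$. Lemma \ref{lem:smooth}, \eqref{eq:reuse} and $\eta_t/B\le\eps_t^2$ give
\[
u_t^2\le\Big((1-\lambda\eta_t/2)u_{t-1}+c\eta_t(\eps_t+w_ts_t^{-1/2})\Big)^2+c\eta_t\eps_t^2w_t^2 .
\]
For any $\delta>0$, Young's inequality gives
\begin{align*}
w_ts_t^{-1/2}&=\eps_t(1+u_{t-1}/\eps_t)^{1/4}\tau_t^{3/4}\le\delta(\eps_t+u_{t-1})+c_\delta\eps_t\tau_t,\\
\eps_t^2w_t^2&\le\delta u_{t-1}^2+c_\delta\eps_t^2 .
\end{align*}
Choosing $\delta$ small, we obtain
\[
u_t^2\le\Big((1-3\lambda\eta_t/8)u_{t-1}+c\eta_t\eps_t(1+\tau_t)\Big)^2+\frac{\lambda\eta_t}8u_{t-1}^2+c\eta_t\eps_t^2 .
\]
Since $\lambda\eta_t\le1$, we have $(1-3\lambda\eta_t/8)^2+\lambda\eta_t/8\le(1-\lambda\eta_t/4)^2$. Expanding the square proves the lemma. \qed

\subsection{Proof of Theorem \ref{thm:rate}}

Write Lemma \ref{lem:rec} as $u_l^2\le(\kappa_lu_{l-1}+y_l)^2+z_l$ with $\kappa_l=1-\lambda\eta_l/4$. If $u_{l-1}\le x+\sqrt{x'}$ with $x,x'\ge0$, the triangle inequality in $\R^2$ gives $u_l\le(\kappa_lx+y_l)+(\kappa_l^2x'+z_l)^{1/2}$. By induction, with $\pi_l=\kappa_{l+1}\cdots\kappa_t$,
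\[
u_t\le\pi_ju_j+c\sum_{l=j+1}^t\pi_l\eta_l\eps_l(1+\tau_l)+c\Big(\sum_{l=j+1}^t\pi_l^2\eta_l\eps_l^2\Big)^{1/2}.
\]
On this range $\eps_t\le\eps_l\le\sqrt2\,\eps_t$, and $\sum_l\pi_l\eta_l\le4/\lambda$ by telescoping. It remains to show that $\sum_l\pi_l\eta_l\tau_l\le c$.

Split the range into blocks of length $W=\lceil1/\eta_t\rceil$, numbered $i=0,1,\dots$ backwards from $t$. The definition of $\eps_t$ gives $B\min(W,N)\eps_t^2\ge1$. By Lemma \ref{lem:pool}, the sum of $\tau_l\le(s_l\eps_t^2)^{-2/3}$ over a block is at most $8W$. An incomplete block obeys the same bound, by extending $s_l$ periodically. On block $i$ we have $\pi_l\le e^{-\lambda i/4}$ and $\eta_lW\le2(1+\eta_t)\le c$. Summing over $i$ proves the first claim.

For \eqref{eq:rate}, take $t=K$ and $j=\lfloor K/2\rfloor$. Updates after $j$ belong to epochs numbered at least $T/2$, so their step sizes lie in $[\eta_K,2\eta_K]$. They sum to at least $CNT^{1-\beta}/2$. \qed

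\section{Proofs for averaged CD}\label{app:avg}

In this section $r=6$ and the hypotheses of Theorem \ref{thm:avg} hold. Put $J=K-t_0$, so that $JB\ge nT/2$. Since $J\ge N/2$, Lemma \ref{lem:pool} gives
\begin{equation}\label{eq:avpool}
\av s_t^{-\kappa}\le cn^{-\kappa}\qquad(0<\kappa\le\tfrac34).
\end{equation}

\subsection{Auxiliary lemmas}

\begin{lemma}\label{lem:track}
For $t_0<t\le K$, we have $u_{t-1}+u_t+\|\theta_t-\ps\|_6\le c\eps_t$ and $\|G_t\|_6\le c$.
\end{lemma}
\begin{proof}
First, $u_{t_0}\le c\eps_{t_0+1}$. For $B=1$ this holds because $\Psi$ is bounded and $\eps_{t_0+1}^2\ge\bar\eta$. For $B>1$ it follows from Theorem \ref{thm:rate}, since $e^{-\lambda\bar\eta t_0/4}\le B^{-1/2}$. Also (S) gives $1\le\eta_t/\eta_{t+1}\le9/8$ for $t>t_0$.

We show by induction that $u_t\le c_1\eps_t$ for $t>t_0$. Let $j\ge t_0$ be minimal with $\eta_{j+1}\le2\eta_t$. If $j=t_0$, Theorem \ref{thm:rate} gives $u_t\le u_{t_0}+c\eps_t\le c\eps_t$. Otherwise $2\eta_t<\eta_j\le\frac94\eta_t$. Then $\eps_j\le\frac32\eps_t$, and
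\[
(t-j)\lambda/8\ge1/\eta_t-1/\eta_j\ge1/(2\eta_t).
\]
Thus $\sum_{l=j+1}^t\eta_l\ge4/\lambda$, and Theorem \ref{thm:rate} gives $u_t\le\frac3{2e}c_1\eps_t+c\eps_t$. This closes the induction for a large constant $c_1$.

The bounds on $u_{t-1}$ and $\theta_t$ follow, since consecutive $\eps_t$ are comparable. The bound on $G_t$ follows from \eqref{eq:reuse}.
\end{proof}

\begin{lemma}\label{lem:equi}
For $t_0<t\le K$, let $e_t=a+b\eps_t^{1/2}+s_t^{-1/4}$. Then
\[
\|(P_{R_t}-P)\tilde g_{\theta_t}\|_2\le cs_t^{-1/2}e_t,\qquad
\E P_{R_t}\|\tilde g_{\theta_t}\|^2\le ce_t^2,\qquad
\|\E P_{R_t}V_{\theta_t}-\SM\|\le ce_t .
\]
\end{lemma}
\begin{proof}
Note that $\eps_t\le c\eps_t^{1/2}$. By the definition of a modulus and Lemmas \ref{lem:taylor} and \ref{lem:track},
\begin{equation}\label{eq:pop}
\big\|\,|\tilde g_{\theta_t}|_2\,\big\|_4\le c(a+b\eps_t),\qquad\|\E PV_{\theta_t}-\SM\|\le c(a+b\eps_t).
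\end{equation}
This settles regime (O).

In regime (R), the factor $(1+\|\theta_t-\ps\|_6/\eps_t)^{1/4}$ in Lemma \ref{lem:select} is bounded. By \eqref{eq:ros} and Lemma \ref{lem:mom}, the vectors
\[
Z_\psi=\frac{(P_{R_t}-P)\tilde g_\psi}{|\tilde g_\psi|_2+s_t^{-1/4}}
\]
satisfy $\|Z_\psi\|_q\le cs_t^{-1/2}$. Hence $\|Z_{\theta_t}\|_4\le cs_t^{-1/2}$, and Cauchy--Schwarz with \eqref{eq:pop} proves the first bound. Apply Lemma \ref{lem:select} also to $(P_{R_t}-P)\|\tilde g_\psi\|^2$ and $(P_{R_t}-P)V_\psi$. At $\psi=\theta_t$, both have expected norm at most $cs_t^{-1/2}$. With \eqref{eq:pop}, this proves the other two bounds.

In regime (L$_6$), the first bound follows from \eqref{eq:holder}, Cauchy--Schwarz and Lemma \ref{lem:track}. The other two follow from Cauchy--Schwarz, $\E P_{R_t}V_\star=\SM$, and
\[
P_{R_t}\|\tilde g_{\theta_t}\|^2\le\|\theta_t-\ps\|^2P_{R_t}H^2,\qquad
\|P_{R_t}(V_{\theta_t}-V_\star)\|\le\|\theta_t-\ps\|P_{R_t}H.\qedhere
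\]
\end{proof}

We will need two averages of $e_t$. Young's inequality gives
\[
(\av\eps_t^2)^{1/4}=(\sqrt n\av\eps_t^2)^{1/4}(n^{-1/6})^{3/4}\le\sqrt n\av\eps_t^2+n^{-1/6},
\]
and H\"older's inequality gives $\av(s_t^{-1/2}\eps_t^{1/2})\le(\av s_t^{-2/3})^{3/4}(\av\eps_t^2)^{1/4}$. Using \eqref{eq:avpool} and $\sqrt n\av\eps_t\ge1$, we conclude that
\begin{equation}\label{eq:ave}
(\av e_t^2)^{1/2}\le c\cE,\qquad\av(s_t^{-1/2}e_t)\le c\cE/\sqrt n .
\end{equation}

\subsection{Proof of Theorem \ref{thm:avg}}

Since $P\tilde g_\psi=h(\psi)$, we have $G_t=h(\theta_t)+P_{S_t}g_\star+(P_{S_t}-P)\tilde g_{\theta_t}+\zeta_t$. Put $U=\av(P_{S_t}g_\star+\zeta_t)$. Averaging gives
\begin{equation}\label{eq:decomp}
A(\bar\theta-\ps)+U=\underbrace{\av G_t}_{(i)}-\underbrace{\av\big(h(\theta_t)-A(\theta_t-\ps)\big)}_{(ii)}-\underbrace{\av(P_{S_t}-P)\tilde g_{\theta_t}}_{(iii)} .
\end{equation}
We show that each term on the right has $L^2$ norm at most $c\cE/\sqrt n$, and then compute the covariance of $U$.

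\paragraph{Bounding $(i)$.}
Let $\Pi_t=\psi_t-(\psi_{t-1}-\eta_tG_t)$ be the displacement caused by projection. Then $G_t=(\Delta_{t-1}-\Delta_t)/\eta_t+\Pi_t/\eta_t$. We have $\|\Pi_t\|\le\eta_t\|G_t\|$, and $\Pi_t=0$ unless $\psi_t\in\partial\Psi$. As $\ps$ is interior, Lemma \ref{lem:track} and Markov's inequality give $\mathbb P(\psi_t\in\partial\Psi)\le c\eps_t^6$. Therefore
\[
\|\Pi_t/\eta_t\|_2\le\|G_t\|_6\,\mathbb P(\psi_t\in\partial\Psi)^{1/3}\le c\eps_t^2 .
\]
Let $y_t=1/\eta_t$ for $t>t_0$, and $y_{t_0}=0$. Summation by parts gives
\[
\sum_{t>t_0}y_t(\Delta_{t-1}-\Delta_t)=\sum_{t>t_0}(y_t-y_{t-1})\Delta_{t-1}-y_K\Delta_K .
\]
Now $\eps_t\le n^{-1/2}+(By_t)^{-1/2}$ and $\sum_t(y_t-y_{t-1})y_t^{-1/2}\le2y_K^{1/2}$. By Lemma \ref{lem:track}, the sum has $L^2$ norm at most $c(y_K/\sqrt n+\sqrt{y_K/B})$. Divide by $J\ge K/2$ and use $KB\ge n$ to obtain
\[
\|(i)\|_2\le\frac c{\sqrt n}\Big(\frac1{K\eta_K}+\frac1{\sqrt{K\eta_K}}\Big)+c\av\eps_t^2\le\frac{c\cE}{\sqrt n}.
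\]
The last step uses $1/(K\eta_K)\le1/\bar\eta+\lambda/8$.

\paragraph{Bounding $(ii)$.}
By \eqref{eq:taylor} and Lemma \ref{lem:track}, $\|(ii)\|_2\le c\av(a\eps_t+b\eps_t^2)\le c\cE/\sqrt n$.

\paragraph{Bounding $(iii)$.}
Write $P_{S_t}-P=(P_{R_t}-P)+(P_{S_t}-P_{R_t})$. By \eqref{eq:cond}, the second part yields martingale differences. Lemma \ref{lem:equi} and \eqref{eq:ave} give
\[
\|(iii)\|_2\le c\av(s_t^{-1/2}e_t)+c\Big(\frac{\av e_t^2}{JB}\Big)^{1/2}\le\frac{c\cE}{\sqrt n}.
\]

\paragraph{The covariance of $U$.}
Both $\av P_{S_t}g_\star$ and $\av\zeta_t$ are centered. The first is $\cG_1$-measurable, so they are uncorrelated by \eqref{eq:zeta}. Put $T'=J/N$. Then $T'\ge T/2$ and $0\le1/T'-1/T\le2t_0/K$. By \eqref{eq:zeta}, \eqref{eq:cond}, Lemma \ref{lem:equi} and \eqref{eq:ave},
\begin{equation}\label{eq:covz}
n\Cov(\av\zeta_t)=\frac1{T'}\av\E P_{R_t}V_{\theta_t}=\frac{\SM}T+O(\cE).
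\end{equation}
Let $n_i$ count the updates $t>t_0$ with $i\in S_t$. These counts are independent of the data and identically distributed, with mean $T'$. Since $\av P_{S_t}g_\star=(nT')^{-1}\sum_in_ig_\star(X_i)$,
\[
n\Cov(\av P_{S_t}g_\star)=\big(1+\Var(n_1)/T'^2\big)\SD .
\]
With replacement, $n_1$ is binomial with parameters $J$ and $B/n$, so $\Var n_1=T'(1-B/n)$. With reshuffling, $T-n_1$ is $\lfloor t_0/N\rfloor$ plus a Bernoulli variable of mean at most $t_0/N$, so $\Var(n_1)/T'^2\le4t_0/K$. In both cases,
\begin{equation}\label{eq:counts}
\Var(n_1)/T'^2=\vartheta/T+O(t_0/K).
\end{equation}

\paragraph{Final bound.}
We have shown that $n\E UU^\top=\SD+(\SM+\vartheta\SD)/T+O(\cE)$. By \eqref{eq:decomp} and $\|A^{-1}\|\le2/\lambda$,
\begin{equation}\label{eq:lin}
\sqrt n\,\|\bar\theta-\ps+A^{-1}U\|_2\le c\cE .
\end{equation}
Expanding the second moment of $\bar\theta-\ps$ and applying Cauchy--Schwarz to the cross terms proves the theorem. \qed

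\subsection{Proof of Corollary \ref{cor:eff}}

For large $n$ we have $t_0\le K/2$ and $\gamma\ge8/\lambda\ge\bar\eta$, so (S) holds. Moreover, $\eta_t\le\gamma/(t-t_0)$ for $t>t_0$, and $1/(K\eta_K)\le1/(K\bar\eta)+1/\gamma$. Hence
\[
\av\eps_t\le c\sqrt{\gamma/n},\qquad
\av\eps_t^2\le\frac1n+\frac{2\gamma\log(enT)}{nT}\le\frac{c\gamma\log(en)}n,
\]
and so
\[
\cE\le c\Big(\gamma^{-1/2}+a\sqrt\gamma+b\Big(\frac{\gamma\log(en)}{\sqrt n}+n^{-1/6}\Big)+\sqrt{\frac{\log(2B)}K}\Big).
\]

(i) By Lemma \ref{lem:mom}, $|\tilde g_\psi|_2$ is bounded, and continuity in probability implies $|\tilde g_\psi|_2\to0$ as $\psi\to\ps$. So every $a>0$ belongs to some modulus. Choose moduli $(a_n,b_n)$ with $a_n\to0$ so slowly that $b_n\le\log n$ eventually. Then $\cE\to0$ whenever $\gamma_n\to\infty$ and $\gamma_n\le\min(1/a_n,\log n)$.

(ii) With the modulus $(3\rho_m,c)$ we have $\cE\to0$. Since $g_\star=\omega_\star-\dot\ell$ and $|\omega_\star|_2\le\rho_m$, both $A$ and $\SD$ equal $\cI+O(\rho_m)$. By the law of total covariance, $\SM=\cI-P\omega_\star\omega_\star^\top$. Thus $\Sigma=(1+(1+\vartheta)/T)\cI^{-1}+O(\rho_m)$.

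(iii) Write $P_n$ for the average over all the data. By \eqref{eq:covz} and \eqref{eq:counts},
\[
n\E\|U-P_ng_\star\|^2=\frac{\Var n_1}{T'^2}\tr\SD+n\E\|\av\zeta_t\|^2\to0 .
\]
Also $n\E\|P_n(g_\star+\dot\ell)\|^2=|\omega_\star|_2^2\to0$ and $A\to\cI$. The claim follows from \eqref{eq:lin}. \qed

\section{Proof of the lower bound (Theorem \ref{thm:lower})}\label{app:lower}

\paragraph{The model.}
Mycielski's theorem \cite{myc} states that, given countably many meagre subsets of finite powers of $[0,1]$, there is a Cantor set $\cX\subset[0,1]$ such that no tuple of distinct points of $\cX$ lies in any of them. Apply it to all rational affine hyperplanes. Then $1$ and the points of $\cX$ are linearly independent over $\mathbb Q$.

Let $\nu$ be a nonatomic probability measure on $\cX$, and $p_\psi(\dd x)\propto e^{\psi x}\nu(\dd x)$. This family is regular and minimal. Put $\bar x=\bar\phi(0)$ and $c_0=\frac14\int(x-\bar x)_+\,\nu(\dd x)>0$. Variances on $[0,1]$ are at most $\frac14$, so $|\bar\phi(\psi)-\bar x|\le|\psi|/4$.

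\paragraph{The kernels.}
Each $\psi$ in the rational span of $\cX\cup\{1\}$ has a unique finite expansion. Let $F(\psi)$ be the set of $x\in\cX$ with a positive coefficient in it. Put $F(\psi)=\emptyset$ outside the span. The set $\{(\psi,x):x\in F(\psi)\}$ is Borel. Indeed, it is a countable union, over the rational coefficients, of continuous images of $\sigma$-compact sets of tuples of distinct points. Define
\[
k_\psi(x,\cdot)=\begin{cases}\alpha\delta_x+(1-\alpha)p_\psi&\text{if }x\in F(\psi)\text{ and }x>\bar x,\\ p_\psi&\text{otherwise.}\end{cases}
\]
Since $F(\psi)$ is finite and $\nu$ is nonatomic, invariance, (i) and (ii) hold. The kernel $k^m_\psi$ has the same form, with $\alpha^m$ in place of $\alpha$.

\paragraph{The iterate records the data.}
We claim that almost surely, for every $t\ge1$, either $|\psi_t|=1$ or $F(\psi_t)$ contains all the data.

The $X_i$ are almost surely distinct. Each $Y_{t,i}$ either stays at $X_i$ or is a fresh draw, which is almost surely not a data point. Before projection, update $t$ adds $(\eta_t/n)\sum_i(X_i-Y_{t,i})$, so the iterates stay in the span. The coefficient of $X_i$ increases by $\eta_t/n$ unless $Y_{t,i}=X_i$. In that case it is unchanged and was already positive. Projection either does nothing or returns $\pm1$. At $\pm1$, as at $\psi_0=0$, all the data coefficients vanish. The claim follows by induction.

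\paragraph{The drift.}
Let
\[
W=\frac1n\sum_{i=1}^n\big(1-\alpha^m\mathbf 1\{X_i>\bar x\}\big)(\bar x-X_i),\qquad\text{so that}\qquad\E W=4c_0\alpha^m .
\]
Fix $t\ge1$, and condition on the data and the first $t$ updates. If $|\psi_t|<1$, the conditional mean of $G_{t+1}$ is $W$ with the factor $\bar x-X_i$ replaced by $\bar\phi(\psi_t)-X_i$. It differs from $W$ by at most $|\psi_t|/4$. If $|\psi_t|=1$, it differs from $W$ by at most $2$, as both lie in $[-1,1]$. Hence
\[
\E G_{t+1}\ge4c_0\alpha^m-2\E|\psi_t| .
\]
The next projection acts only if $|\psi_t|>\frac12$, and it moves the iterate by at most $\eta_{t+1}$. So it moves it by at most $2\eta_{t+1}|\psi_t|$, and
\[
\E\psi_t-\E\psi_{t+1}\ge4\eta_{t+1}\big(c_0\alpha^m-\E|\psi_t|\big).
\]
The partial sums of the left side are at most $2$, while $\sum_t\eta_t=\infty$. Therefore $\limsup_t\E|\psi_t|\ge c_0\alpha^m$. \qed

\end{document}
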